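# WHEN DOES THE HORIZON MATTER IN REINFORCEMENT LEARNING WITH AN RKHS TRANSITION CORE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper models the transition density of an episodic Markov decision process by a core in a tensor product of two reproducing kernel Hilbert spaces (RKHSs). It states a regret bound of $\tilde O(H\sqrt T)$, where $H$ is the horizon and $T$ is the number of steps. We study how far the dependence on $H$ can be improved. We fix continuous kernels on compact spaces and a bound on the norm of the core, and assume known rewards and a mild nondegeneracy condition. The minimax regret is then either $o(T)$ uniformly in $H$, or $\Omega(\sqrt{HT})$. If the eigenvalues of both kernels decay at a stretched-exponential rate, it is either $\tilde\Theta(\sqrt T)$ or $\tilde\Theta(\sqrt{HT})$, with nothing in between. For translation-invariant kernels on tori with positive, radially nonincreasing spectra, we locate the boundary exactly: the first alternative holds for every admissible norm bound if and only if at least one kernel is quasi-analytic. For example, spectra $e^{-j/\log j}$ give regret $\tilde\Theta(\sqrt T)$, whereas spectra $e^{-j/\log^2 j}$ give $\tilde\Theta(\sqrt{HT})$ once the norm bound is large enough.

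## 1 INTRODUCTION

In reinforcement learning (RL), an action can affect the reward for the rest of an episode. Regret bounds account for this through the horizon $H$. For tabular Markov decision processes (MDPs) with rewards in $[0,1]$ and the same transition law at every step, the optimal leading term has order $\sqrt{HT}$ (Jaksch et al., 2010; Azar et al., 2017). The same holds for linear mixture MDPs (Zhou & Gu, 2022).

Anonymous (n.d.) treats continuous spaces through the model

$$P(y\mid s,a)=\int \mathcal K_1\big((s,a),x'\big)\,M^*(x',y)\,dx',\qquad M^*\in\mathcal H_1\otimes\mathcal H_2 .$$

That paper states a bound of $\tilde O(H\sqrt T)$ under a regularity condition on the kernels, and asks whether the condition can be relaxed. It gives no lower bound involving $H$.

The tabular case suggests that the right rate is $\sqrt{HT}$. However, the standard hard instance needs a good region and a bad region that almost never communicate, and here the kernels restrict which instances exist. A next-state density that avoids one region must vanish there. The probability of escaping the bad region must also vanish on that region without vanishing everywhere. Whether an RKHS contains such functions is a question of unique continuation. We show that this obstruction is real, and that for a large family of translation-invariant kernels it is the only one once the norm bound is large.

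**Contributions.** All results assume continuous kernels on compact spaces, known rewards and a known bound $B$ on $\|M^*\|$. The lower bounds also need a nondegeneracy condition (Assumption 2).

- **Dichotomy:** If the model class contains a structure that we call a trap, every algorithm has worst-case regret $\Omega(\sqrt{HT})$. Otherwise the regret is sublinear in $T$, uniformly in $H$. Under stretched-exponential eigenvalue decay, the two minimax rates are $\tilde\Theta(\sqrt{HT})$ and $\tilde\Theta(\sqrt T)$ (Theorem 2).
- **Criterion:** On tori, with positive nonincreasing spectral profiles $\gamma$ and $\mu$, a trap exists for some $B$ exactly when both $\sum_j j^{-2}\log(1/\gamma(j))$ and $\sum_j j^{-2}\log(1/\mu(j))$ converge (Theorem 3).
- **Effective horizon:** Take a periodic Gaussian next-state kernel on the circle, with spectrum proportional to $e^{-\sigma^2j^2}$, and suppose the first series converges. Then the horizon in our upper and lower bounds saturates at $(1+\sqrt2)^{(2+o(1))\sqrt{2\log B}/\sigma}$ as $B\to\infty$ (Theorem 4).

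### 1.1 Related Literature

Transition cores go back to Yang & Wang (2020). Regret bounds for related kernel models are polynomial in $H$ (Yang et al., 2020; Chowdhury & Oliveira, 2023), and Vakili (2024) asks for the optimal dependence on both $H$ and the number of episodes. Hu & Simchi-Levi (2026) determine the exponent of the number of episodes at fixed $H$, for Sobolev kernels and step-dependent transitions. We study the other parameter, for a transition law shared by all steps.

It is known that a small span of the optimal value function can replace the horizon (Bartlett & Tewari, 2009; Fruit et al., 2018; Zanette & Brunskill, 2019). Closest to our upper bound, Chae et al. (2025) obtain square-root dependence on the span in average-reward linear mixture MDPs. These works treat the span as a parameter of the instance. We determine when the kernels force it to be bounded, and prove a lower bound for every nondegenerate class in which they do not. We know of no earlier characterization of this kind.

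Several ingredients are borrowed. Traps are a continuous-state, time-dependent version of the obstructions to ergodicity studied by Akian et al. (2015). The lower bound uses the slow transitions of Jaksch et al. (2010) and potential-based reward shaping (Ng et al., 1999). The algorithm combines value-targeted regression (Ayoub et al., 2020), uncertainty weights (He et al., 2022), rare switching (Abbasi-Yadkori et al., 2011) and span truncation (Fruit et al., 2018). Its confidence radius comes from the argument of Pinelis (1994); see Martinez-Taboada et al. (2025) for related self-normalized inequalities. The analytic tools are Beurling's uniqueness theorem, the bump functions of Ingham (1934) and the sharp Remez inequality of Tikhonov & Yuditskii (2020).

## 2 BACKGROUND AND PROBLEM SET-UP

Section 2.1 describes the learning problem, Section 2.2 the model, and Section 2.3 the structure that separates the two rates.

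### 2.1 Problem Formulation

The state space $\mathcal S$ and action space $\mathcal A$ are compact metric spaces, and $\mathcal S$ has at least two points. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. Both $\mathcal X$ and $\mathcal S$ carry Borel probability measures of full support, denoted $dx$ and $dy$. For a density $q$ and a transition density $P$, put

$$qV=\int V(y)q(y)\,dy,\qquad PV(x)=\int V(y)P(y\mid x)\,dy,\qquad \operatorname{sp}V=\sup V-\inf V .$$

The agent plays $N$ episodes of length $H$ from a state $s_0$, and $T=NH$. The rewards $r_h:\mathcal X\to[0,1]$ are known, Borel, and continuous in the action. The optimal values satisfy $V^*_{H+1}=0$ and $V_h^*(s)=\max_a(r_h+PV^*_{h+1})(s,a)$. An algorithm may use its whole history, including the current episode. Its regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{n=1}^N\Big(V_1^*(s_0)-\sum_{h=1}^H r_h(s_{n,h},a_{n,h})\Big).$$

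### 2.2 MDP Model with a Transition Core

Let $\mathcal K_1$ on $\mathcal X$ and $\mathcal K_2$ on $\mathcal S$ be continuous positive semidefinite kernels bounded by $1$. Denote their RKHSs by $\mathcal H_1,\mathcal H_2$ and their feature maps by $\Phi_x,\Psi_y$. Put $\varphi_x=\int\mathcal K_1(x,x')\Phi_{x'}\,dx'$, which has norm at most $1$. The model of the introduction reads

$$P_M(y\mid x)=\langle M,\varphi_x\otimes\Psi_y\rangle,\qquad M\in\mathcal H=\mathcal H_1\otimes\mathcal H_2 .$$

Let $\mathcal M_B$ consist of the cores with $\|M\|_{\mathcal H}\le B$ for which every $P_M(\cdot\mid x)$ is a probability density. Let $\mathcal P_B=\{P_M:M\in\mathcal M_B\}$.

**Assumption 1.** *(Bounded core) The true transition density is $P_{M^*}$ with $M^*\in\mathcal M_B$. The kernels and $B$ are known.*

The minimax regret is

$$R_B(N,H)=\sup_{r,s_0}\ \inf_{\text{algorithm}}\ \sup_{P\in\mathcal P_B}\mathrm{Regret}(T).$$

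Let $\mathcal F=\{x\mapsto\langle m,\varphi_x\rangle:m\in\mathcal H_1\}$, normed by the least possible $\|m\|$. We use three elementary facts.

1. If $P\in\mathcal P_B$, then $\|P(\cdot\mid x)\|_{\mathcal H_2}\le B$, and $PV\in\mathcal F$ for every bounded Borel $V$. In particular, $1\in\mathcal F$ whenever $\mathcal P_B$ is nonempty.
2. A product $f(x)q(y)$ has a core of norm $\|f\|_{\mathcal F}\|q\|_{\mathcal H_2}$.
3. $\mathcal P_B$ is convex, and its members are bounded by $B$ and equicontinuous. Since $\mathcal M_B$ is weakly compact, $\mathcal P_B$ is compact in the uniform norm.

Let $(\gamma_i)$ and $(\mu_j)$ be the eigenvalues of the two kernels in nonincreasing order. Each sequence sums to at most $1$. The kernels have **fast decay** if $\gamma_i,\mu_i\le Ce^{-ci^b}$ for some $b,c,C>0$. We measure complexity by

$$\mathcal G(\nu)=\sup\Big\{\sum_{i,j}\log(1+\nu\gamma_i^2\mu_j\pi_{ij}):\ \pi_{ij}\ge0,\ \sum_{i,j}\pi_{ij}\le1\Big\}.$$

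**Remark.** The inequality $\log(1+u)\le\sqrt u$ and Cauchy–Schwarz give $\mathcal G(\nu)\le\sqrt\nu$ for all kernels. Under fast decay, replacing each $\pi_{ij}$ by $1$ gives $\mathcal G(\nu)=O(\log^{1+2/b}(2+\nu))$. The regularity condition of Anonymous (n.d., Assumption 2) bounds the nonzero eigenvalues away from zero. It therefore forces finite rank, a special case of fast decay.

### 2.3 Traps and the Effective Horizon

**Definition 1.** *The effective horizon $\tau(B)\in[1,\infty]$ is the supremum of $\operatorname{sp}V_1^*$ over all $P\in\mathcal P_B$, all horizons and all rewards.*

Each $V_h^*$ is the first value function of a shorter problem, so $\operatorname{sp}V_h^*\le\min\{H,\tau(B)\}$.

**Definition 2.** *A transition density $P$ is a trap if there are continuous functions $g_1,g_2,\ldots:\mathcal S\to[0,1]$, each attaining both $0$ and $1$, such that*

$$g_h(s)=\max_a Pg_{h+1}(s,a)\qquad\text{for all }s,h. \tag{1}$$

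**Remark.** From $\{g_h=0\}$, every action leads to $\{g_{h+1}=0\}$. From $\{g_h=1\}$, some action leads to $\{g_{h+1}=1\}$. The dependence on $h$ allows for periodic dynamics.

## 3 THE ROLE OF THE HORIZON

We first give an algorithm whose regret depends on $H$ only through $\min\{H,\tau(B)\}$. We then state the lower bounds and the spectral criterion.

### 3.1 Weighted Estimation of the Core

Put $\ell=\min\{H,\tau(B)\}$ and choose $\Gamma\ge1$ with

$$\mathcal G(B^2\ell T/\Gamma)\le\Gamma. \tag{2}$$

The choice $\Gamma=(B^2\ell T)^{1/3}$ always works. Under fast decay, $\Gamma$ can be polylogarithmic in $BT$. Set

$$\iota=\log(4T),\qquad \lambda=\ell T/B^2,\qquad \beta=33\sqrt{\ell T\iota}.$$

Suppose step $t$ is at stage $h$, with transition $x_t\to s_t'$. The planner below supplies a function $V_{h+1}$ of span at most $\ell$. Define

$$U_t=V_{h+1}-\inf V_{h+1},\qquad Y_t=U_t(s'_t),\qquad z_t=\varphi_{x_t}\otimes\int U_t(y)\Psi_y\,dy .$$

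Then $\langle M,z_t\rangle=P_MU_t(x_t)$. Starting from $\Sigma_1=\lambda I$ and $M_1=0$, put

$$w_t=\frac1{\max\{\Gamma/T,\ \|z_t\|_{\Sigma_t^{-1}}\}},\qquad \Sigma_{t+1}=\Sigma_t+w_t\,z_t\otimes z_t,\qquad M_{t+1}=\Sigma_{t+1}^{-1}\sum_{u\le t}w_uY_uz_u. \tag{3}$$

The operator $\Sigma_t/\lambda$ is the identity plus an operator of finite rank, so it has a determinant.

### 3.2 Planning over a Confidence Ball

Let $\mathcal B_t=\{M\in\mathcal M_B:\|M-M_t\|_{\Sigma_t}\le\beta\}$. If this set is empty, the planner uses $\mathcal M_B$ in its place. A plan made at time $t$ consists of $V_{H+1}=0$ and, for $h=H,\ldots,1$,

$$Q_h=r_h+\max_{M\in\mathcal B_t}P_MV_{h+1},\qquad \tilde V_h=\max_aQ_h(\cdot,a),\qquad V_h=\min\{\tilde V_h,\ \ell+\inf\tilde V_h\}. \tag{4}$$

**Algorithm 1.** For $t=1,\ldots,T$:

1. Make a new plan by (4) if $t=1$, or if $\det(\Sigma_t/\lambda)$ has more than doubled since the last plan.
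2. At the current stage $h$, play $a_t\in\arg\max_aQ_h(s_t,a)$.
3. Observe $s'_t$ and update by (3).

We use this algorithm to bound the minimax regret and make no claim about its running time.

### 3.3 Regret Bounds

**Theorem 1.** *Under Assumption 1 and (2), Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le C\,\Gamma\sqrt{\min\{H,\tau(B)\}\,T\log(4T)}$$

*for an absolute constant $C$.*

The proof is in Appendix A. Lower bounds require that there be something to learn.

**Assumption 2.** *(Nondegeneracy)*

1. *$\mathcal P_{B_0}$ is nonempty for some $B_0<B$.*
2. *$\mathcal F$ contains a nonconstant function of the action alone.*
3. *$\mathcal H_2$ contains two distinct probability densities.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. The following bounds are uniform over $N\ge1$ and $H\ge2$. The constants depend only on the kernels, the reference measures and $B$, and tildes hide powers of $\log(2T)$.*

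*(a) If $\mathcal P_B$ contains no trap, then $\tau(B)<\infty$ and*

$$c\sqrt T\le R_B(N,H)\le\tilde O(T^{5/6}).$$

*Under fast decay, $R_B(N,H)=\tilde\Theta(\sqrt T)$.*

*(b) If $\mathcal P_B$ contains a trap, then $\tau(B)=\infty$ and*

$$R_B(N,H)\ge c\sqrt{HT}.$$

*Under fast decay, $R_B(N,H)=\tilde\Theta(\sqrt{HT})$.*

**Remark.** Under fast decay, the rate $H\sqrt T$ can thus be improved either by a factor $\sqrt H$ or by a factor $H$, and no further, up to logarithms. Taking $N=1$ gives a consequence that needs no decay condition: sublinear minimax regret in a single episode, with no resets, is possible exactly when there is no trap.

**Proof sketch.** If the spans are unbounded, rescaled value functions converge along a subsequence to a solution of (1). Given any trap, convexity lets us add a leak of probability about $1/H$ whose destination depends slightly on the action. A leak into the good set is worth order $H$, but only $O(N)$ leaks occur in expectation. This yields regret of order $H\sqrt N$. Appendix B gives the full proof.

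### 3.4 The Translation-Invariant Case

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\mathcal S=\mathbb T^d$ and $\mathcal A=\mathbb T^{d'}$, with $d,d'\ge1$ and normalized Lebesgue measures. Consider

$$\mathcal K_1(x,x')=\sum_{k\in\mathbb Z^{d+d'}}\gamma(|k|)e^{ik\cdot(x-x')},\qquad \mathcal K_2(y,y')=\sum_{k\in\mathbb Z^d}\mu(|k|)e^{ik\cdot(y-y')}. \tag{5}$$

The profiles $\gamma,\mu:[0,\infty)\to(0,1]$ are nonincreasing, and the coefficients of each kernel sum to at most $1$. The norms are

$$\|f\|_{\mathcal F}^2=\sum_k\frac{|\hat f(k)|^2}{\gamma(|k|)^3},\qquad \|q\|_{\mathcal H_2}^2=\sum_k\frac{|\hat q(k)|^2}{\mu(|k|)} .$$

Both spaces contain all real trigonometric polynomials. The uniform transition density has a core of norm $B_0=\gamma(0)^{-3/2}\mu(0)^{-1/2}$, so Assumption 2 holds for every $B>B_0$.

For a profile $\vartheta$, put

$$\mathcal I(\vartheta)=\sum_{j\ge1}\frac{\log(1/\vartheta(j))}{j^2}.$$

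We call the corresponding kernel **quasi-analytic** if $\mathcal I(\vartheta)=\infty$.

**Theorem 3.** *Consider the kernels (5).*

*(a) If at least one of them is quasi-analytic, then case (a) of Theorem 2 holds for every $B>B_0$.*

*(b) If neither is quasi-analytic, then case (b) of Theorem 2 holds for all sufficiently large $B$.*

**Remark.** The kernels act differently, although they enter the criterion symmetrically. A quasi-analytic $\mathcal K_2$ forces any two next-state densities to overlap. A quasi-analytic $\mathcal K_1$ ensures that a set which cannot be entered from a set of states of positive measure cannot be entered from anywhere. The proof is in Appendix C.

## 4 EXAMPLES

**Two sides of the threshold.** Let both profiles be proportional to $\exp(-j/\log^b(j+8))$, with $b\in\{1,2\}$. For both values of $b$, the kernels are infinitely differentiable, are not analytic, and have fast decay. Theorems 2 and 3 give, for every sufficiently large fixed $B$,

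$$R_B(N,H)=\tilde\Theta(\sqrt T)\quad\text{if }b=1,\qquad R_B(N,H)=\tilde\Theta(\sqrt{HT})\quad\text{if }b=2 .$$

The minimax regrets differ by a factor $\sqrt H$, even though $\mathcal G$ is polylogarithmic in both cases.

**The periodic Gaussian kernel.** Theorem 2 bounds $\tau(B)$ by compactness, which gives no numerical value. Here we can determine its growth.

**Theorem 4.** *In (5), let $d=1$, $\mu(j)=\mu(0)e^{-\sigma^2j^2}$ with $\sigma>0$, and $\mathcal I(\gamma)<\infty$. Put*

$$\tau_B=(1+\sqrt2)^{2\sqrt{2\log B}/\sigma}.$$

*As $B\to\infty$, we have $\tau(B)=\tau_B^{1+o(1)}$. Moreover, for all sufficiently large $B$, all $N\ge1$ and all $H\ge2$,*

$$R_B(N,H)\ge c\sqrt{\min\{H,\tau_B^{1-o(1)}\}\,T},$$

*where $c>0$ is absolute and the $o(1)$ term does not depend on $N$ or $H$.*

**Remark.** If $\mathcal K_1$ also has fast decay, Theorem 1 matches this bound up to the $o(1)$ term and powers of $\log(BT)$. The effective horizon grows more slowly than any power of $B$. The proof is in Appendix D.

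## 5 SUMMARY

For nondegenerate transition-core models with a fixed norm bound and continuous kernels of fast decay, the minimax regret is either $\tilde\Theta(\sqrt T)$ or $\tilde\Theta(\sqrt{HT})$. The existence of a trap decides between the two rates. For the kernels (5) and large norm bounds, traps exist exactly when neither kernel is quasi-analytic. Without fast decay, the lower bounds and the criterion for learning in a single episode remain valid, but we have not determined the optimal exponent of $T$.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Akian, S. Gaubert, and A. Hochart. Ergodicity conditions for zero-sum games. *Discrete and Continuous Dynamical Systems*, 35, 2015.

Anonymous. Exploring the state and action space in reinforcement learning with infinite-dimensional confidence balls. Manuscript, n.d.

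A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.

A. Beurling. *Collected Works*, Vol. I, pp. 396–403. Birkhäuser, 1989.

A. Borichev, F. Nazarov, and M. Sodin. Lower bounds for quasianalytic functions, II. The Bernstein quasianalytic functions. arXiv:math/0301217, 2003.

W. Chae, K. Hong, Y. Zhang, A. Tewari, and D. Lee. Learning infinite-horizon average-reward linear mixture MDPs of bounded span. *AISTATS*, 2025.

S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. *ACML*, 2023.

R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

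J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 1934.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

D. Martinez-Taboada, T. Gonzalez, and A. Ramdas. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606, 2025.

A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

S. Tikhonov and P. Yuditskii. Sharp Remez inequality. *Constructive Approximation*, 52, 2020. arXiv:1809.09726.

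S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.

L. Yang and M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*, 2020.

Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.

A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.

D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

## A PROOF OF THEOREM 1

We show that the regret is at most $14\beta\Gamma$. Since it is always at most $T$, we may assume $9\beta\Gamma\le T$. This implies $\ell\iota\Gamma^2\le T$. Note also that $\ell\le\beta$.

Write $P=P_{M^*}$, and let $\mathbb E_t$ condition on the history up to and including $x_t$. Put

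$$\bar Y_t=\mathbb E_tY_t,\qquad \varepsilon_t=Y_t-\bar Y_t,\qquad \sigma_t^2=\mathbb E_t\varepsilon_t^2,\qquad \zeta_t=\|z_t\|_{\Sigma_t^{-1}}.$$

At step $t$, the symbol $h$ denotes the current stage, and $Q_h,V_h,V_{h+1}$ refer to the current plan.

**Step 1: the sum of the widths.** The operators $C_1=\int\Phi_x\otimes\Phi_x\,dx$ and $C_2=\int\Psi_y\otimes\Psi_y\,dy$ have eigenvalues $(\gamma_i)$ and $(\mu_j)$. We have $\varphi_x=C_1\Phi_x$. For $f\in\mathcal H_2$, we also have

$$\Big|\int U_tf\,dy\Big|\le\ell\|f\|_{L^2}=\ell\|C_2^{1/2}f\|_{\mathcal H_2}.$$

Hence $z_t$ is the image under $C_1\otimes C_2^{1/2}$ of a vector of norm at most $\ell$. Since $\sum_tw_t\le T^2/\Gamma$, Hadamard's inequality in the product eigenbasis gives

$$\sum_t\log(1+w_t\zeta_t^2)=\log\det(\Sigma_{T+1}/\lambda)\le\mathcal G\Big(\frac{\ell^2T^2}{\lambda\Gamma}\Big)\le\Gamma .$$

Thus the plan changes at most $2\Gamma$ times. When $\zeta_t\ge\Gamma/T$, we have $w_t\zeta_t^2=\zeta_t$. Using $\min\{1,u\}\le2\log(1+u)$, we obtain $\sum_t\min\{1,\zeta_t\}\le3\Gamma$.

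Suppose the current plan was made at time $t_0$. The determinant rule gives $\Sigma_t\preceq2\Sigma_{t_0}$. If $M^*\in\mathcal B_{t_0}$, then

$$b_t:=Q_h(x_t)-r_h(x_t)-PV_{h+1}(x_t)=\max_{M\in\mathcal B_{t_0}}\langle M-M^*,z_t\rangle$$

satisfies $0\le b_t\le\min\{\ell,2\sqrt2\beta\zeta_t\}\le3\beta\min\{1,\zeta_t\}$. Consequently, if $M^*\in\mathcal B_1\cap\dots\cap\mathcal B_t$,

$$\sum_{u\le t}b_u\le9\beta\Gamma\le T. \tag{6}$$

**Step 2: two supermartingales.** In a Hilbert space, fix vectors $v_0,v$ with $\|v\|\le1$. For $\theta>0$, put $n(u)=\|v_0+uv\|$ and $F(u)=\cosh(\theta n(u))$. The function $F$ is smooth. Where $n>0$, we have $n''\ge0$ and $(n')^2+nn''=\|v\|^2$. Since $\sinh a\le a\cosh a$ for $a\ge0$,

$$F''(u)\le\theta^2F(u)\le\theta^2F(0)e^{\theta|u|}.$$

Integrating twice gives $F(u)\le F(0)(1+\theta^2u^2)+F'(0)u$ whenever $\theta|u|\le1$.

Take $\theta=\sqrt{\iota/(\ell T)}\le1/\ell$ and $S_t=\sum_{u<t}w_u\varepsilon_uz_u$. We have $|\varepsilon_t|\le\ell$, $\|w_tz_t\|_{\Sigma_t^{-1}}\le1$ and $\Sigma_{t+1}^{-1}\preceq\Sigma_t^{-1}$. It follows that

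$$\cosh\big(\theta\|S_t\|_{\Sigma_t^{-1}}\big)\exp\Big(-\theta^2\sum_{u<t}\sigma_u^2\Big)$$

is a supermartingale starting at $1$.

Next, $X_t=\mathbb E_tY_t^2-Y_t^2$ satisfies $|X_t|\le\ell^2$ and $\mathbb E_tX_t^2\le4\ell^2\sigma_t^2$, since squaring is $2\ell$-Lipschitz on $[0,\ell]$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we see that $\exp\big(\sum_{u\le t}(X_u-\sigma_u^2/2)/(8\ell^2)\big)$ is also a supermartingale.

By Ville's inequality, there is an event $\mathcal E$ of probability at least $1-1/(2T)$ on which, for all $t$,

$$\theta\|S_{t+1}\|_{\Sigma_{t+1}^{-1}}\le2\iota+\theta^2\sum_{u\le t}\sigma_u^2,\qquad \sum_{u\le t}X_u\le\frac12\sum_{u\le t}\sigma_u^2+8\ell^2\iota. \tag{7}$$

**Step 3: the balls contain the core.** We work on $\mathcal E$ and use induction. The core lies in $\mathcal B_1$ because $\sqrt\lambda B\le\beta$. Suppose it lies in $\mathcal B_1,\ldots,\mathcal B_t$.

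For $u\le t$, put $v_u=V_h(s_u)-\inf V_h\in[0,\ell]$, using the stage and plan of step $u$. Rewards are nonnegative and the planner uses valid transition densities, so $\inf V_h\ge\inf V_{h+1}$. Since $V_h(s_u)\le Q_h(x_u)$, we get $v_u\le1+b_u+\bar Y_u$. Therefore

$$\sigma_u^2=X_u+(Y_u^2-v_u^2)+(v_u^2-\bar Y_u^2)\le X_u+(Y_u^2-v_u^2)+2\ell(1+b_u).$$

At the end of an episode, $Y_u=0$. At other steps, $Y_u=v_{u+1}$ unless the plan changes. The middle terms thus sum to at most $(2\Gamma+1)\ell^2$. By (6) and (7),

$$\frac12\sum_{u\le t}\sigma_u^2\le8\ell^2\iota+3\Gamma\ell^2+4\ell T\le15\ell T .$$

The first inequality in (7) now gives

$$\|M_{t+1}-M^*\|_{\Sigma_{t+1}}\le\|S_{t+1}\|_{\Sigma_{t+1}^{-1}}+\sqrt\lambda B\le32\sqrt{\ell T\iota}+\sqrt{\ell T}\le\beta,$$

which completes the induction.

**Step 4: the regret.** On $\mathcal E$, fix a plan and put $m_h=\inf(V_h-V_h^*)$. Since the ball contains $M^*$, we have $\tilde V_h\ge V_h^*+m_{h+1}$. Since $\operatorname{sp}V_h^*\le\ell$, we also have $\ell+\inf\tilde V_h\ge V_h^*+m_{h+1}$. Hence $m_h\ge m_{h+1}$.

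The functions $W_h=V_h-V_h^*-m_h$ take values in $[0,2\ell]$, and $W_{H+1}=0$. At each step,

$$V_h^*(s_t)-V_{h+1}^*(s_t')-r_h(x_t)\le b_t-\varepsilon_t+W_{h+1}(s_t')-W_h(s_t).$$

The left sides sum to the realized regret $\hat R$. The $W$ terms telescope, at a cost of at most $2\ell$ per change of plan. So $\hat R+\sum_t\varepsilon_t\le9\beta\Gamma+4\ell\Gamma$ on $\mathcal E$. Outside $\mathcal E$, the same quantity is at most $2\ell T$. Since $\mathbb E\sum_t\varepsilon_t=0$,

$$\mathrm{Regret}(T)\le9\beta\Gamma+4\ell\Gamma+\ell\le14\beta\Gamma. \qquad\blacksquare$$

## B PROOF OF THEOREM 2

**Lemma 1.** *$\tau(B)=\infty$ if and only if $\mathcal P_B$ contains a trap.*

*Proof.* For a trap, the rewards $r_h(s,a)=g_h(s)$ give $V_h^*=(H+1-h)g_h$. Thus $\tau(B)\ge H$ for every $H$.

Conversely, suppose $\tau(B)=\infty$. Choose instances with $P^k\in\mathcal P_B$ and optimal values $V_h^k$ such that $\ell_k=\operatorname{sp}V_1^k\to\infty$. By discarding initial stages, we may assume that $\operatorname{sp}V_h^k\le\ell_k$ for all $h$. The $k$th horizon is at least $\ell_k$.

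The Bellman equation gives

$$0\le V_h^k(s)-\max_aP^kV_{h+1}^k(s,a)\le1. \tag{8}$$

Hence $\inf V_{h+1}^k\le\inf V_h^k$ and $\sup V_{h+1}^k\ge\sup V_h^k-1$. The functions $u_h^k=(V_h^k-\inf V_1^k)/\ell_k$ therefore satisfy

$$\inf u_h^k\le0,\qquad \sup u_h^k\ge1-h/\ell_k,\qquad \operatorname{sp}u_h^k\le1 .$$

For each fixed $h$, it follows that $\inf u_h^k\to0$ and $\sup u_h^k\to1$.

By (8), $u_h^k$ is uniformly within $1/\ell_k$ of $\max_aP^ku_{h+1}^k(\cdot,a)$. The latter functions are uniformly bounded, and they are equicontinuous by Fact 3. The Arzelà–Ascoli theorem and a diagonal argument give a subsequence along which $P^k\to P\in\mathcal P_B$ and, for each $h$, $u_h^k\to g_h$ uniformly. The limits are continuous, have minimum $0$ and maximum $1$, and satisfy (1). $\blacksquare$

By Assumption 2 and Fact 1, there is a function $\xi\in\mathcal F$ of the action alone with $\max\xi=1$ and $\min\xi=-1$. For densities $p,q\in\mathcal H_2$ and $|u|\le1$, define the transition density

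$$\Pi_u(y\mid s,a)=\frac{p(y)+q(y)}2+u\,\xi(a)\,\frac{q(y)-p(y)}2 .$$

By Fact 2, it has a core of norm at most

$$(\|1\|_{\mathcal F}+\|\xi\|_{\mathcal F})\max\{\|p\|_{\mathcal H_2},\|q\|_{\mathcal H_2}\}. \tag{9}$$

**Lemma 2.** *Suppose $P_u=\tilde P+\eta\Pi_u$ belongs to $\mathcal P_B$ for all $|u|\le1$, where $\tilde P\ge0$ does not depend on $u$ and $\eta>0$. Fix rewards and an initial state, and let $V_h$ be the optimal values under $P_0$. Suppose there are Borel sets $Z_h$ such that:*

1. *under $P_0$, every action is optimal at stage $h$ at every state of $Z_h$;*
2. *under every $P_u$ and every policy, $\Pr(s_h\in Z_h)\ge3/4$ for all $h\le H$.*

*Then*

$$R_B(N,H)\ge\frac{\min\{\eta T,\sqrt{\eta T}\}}{64}\cdot\frac1H\sum_{h=1}^H|(q-p)V_{h+1}| .$$

*Proof.* Put

$$\delta=\tfrac18\min\{1,(\eta T)^{-1/2}\},\qquad D_h=\tfrac12\eta\delta\,(q-p)V_{h+1},\qquad D=\sum_h|D_h|.$$

Let $\Delta_h(s,a)=V_h(s)-r_h(s,a)-P_0V_{h+1}(s,a)\ge0$, and write $\mathbb E_\pm$ for expectation under $P_{\pm\delta}$. Telescoping gives, for any policy in one episode,

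$$\mathbb E_\pm\sum_hr_h(s_h,a_h)=V_1(s_0)+\mathbb E_\pm\sum_h\big(\pm\xi(a_h)D_h-\Delta_h(s_h,a_h)\big). \tag{10}$$

Consider the policy that makes $\pm\xi(a_h)D_h=|D_h|$ on $Z_h$ and chooses an action with $\Delta_h=0$ elsewhere. By (10), its value is at least $V_1(s_0)+(\frac34-\frac14)D$.

Now fix an algorithm, and put $X=\sum_{n,h}\xi(a_{n,h})D_h\in[-ND,ND]$. Applying (10) to each episode gives

$$\mathrm{Regret}_++\mathrm{Regret}_-\ge ND-(\mathbb E_+X-\mathbb E_-X)\ge ND(1-2\,\mathrm{TV}),$$

where $\mathrm{TV}$ is the total variation distance between the two laws of the history.

Since $P_{-\delta}\ge\eta(p+q)/4$, bounding relative entropy by the chi-square divergence gives, at every $x$,

$$\mathrm{KL}\big(P_\delta(\cdot\mid x)\,\|\,P_{-\delta}(\cdot\mid x)\big)\le4\eta\delta^2\int_{\{p+q>0\}}\frac{(q-p)^2}{p+q}\,dy\le8\eta\delta^2 .$$

The chain rule and Pinsker's inequality yield $\mathrm{TV}\le2\delta\sqrt{\eta T}\le1/4$. One of the two regrets is therefore at least $ND/4$, which is the stated bound. $\blacksquare$

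*Proof of Theorem 2.* The statements about $\tau(B)$ are Lemma 1. The upper bounds follow from Theorem 1 and the two choices of $\Gamma$ given after (2). For the lower bounds, fix $P_\circ\in\mathcal P_{B_0}$.

**The bound $c\sqrt T$.** Choose distinct densities $p,q\in\mathcal H_2$, and put $g=\min\{1,(q-p)_+\}$. Then $(q-p)g>0$. By (9) and $B_0<B$, there is $\kappa\in(0,1)$ such that $P_u=(1-\kappa)P_\circ+\kappa\Pi_u\in\mathcal P_B$ for all $|u|\le1$.

Set $V_h=(g+H-h)/2$ for $h\le H$, $V_{H+1}=0$, and $r_h=V_h-P_0V_{h+1}$. These rewards lie in $[0,1]$ and make every action optimal under $P_0$. Lemma 2, with $Z_h=\mathcal S$ and $\eta=\kappa$, gives

$$R_B(N,H)\ge\frac{\kappa\sqrt T}{64}\cdot\frac{(q-p)g}{4}.$$

**The bound $c\sqrt{HT}$.** Let $P\in\mathcal P_B$ be a trap, with functions $g_h$. For each $h$, choose $x_h,x_h'\in\mathcal X$ with $Pg_{h+1}(x_h)=0$ and $Pg_{h+1}(x'_h)=1$.

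Partition $\mathcal X$ into $m$ cells, on each of which $P(\cdot\mid x)$ varies by at most $1/4$ in $L^1$. The number $m$ depends only on $P$. At least $\lfloor H/2\rfloor/m^2\ge H/(3m^2)$ indices $h\le H/2$ have $(x_h,x_h')$ in the same pair of cells. Fix one such index $h_0$, and put $p=P(\cdot\mid x_{h_0})$ and $q=P(\cdot\mid x'_{h_0})$. At all of these indices,

$$(q-p)g_{h+1}\ge1/2. \tag{11}$$

Both densities have norm at most $B$. By (9), there is $\kappa\in(0,1)$, independent of $H$ and $N$, with $(1-\kappa)P_\circ+\kappa\Pi_u\in\mathcal P_B$ for all $|u|\le1$. Put $\epsilon=1/(4H)$ and

$$P_u=(1-\epsilon)P+\epsilon\big[(1-\kappa)P_\circ+\kappa\Pi_u\big].$$

This belongs to $\mathcal P_B$ by convexity. Define

$$V_h=\tfrac14(H+1-h)(1+g_h),\qquad r_h=\min\{1,\ V_h-P_0V_{h+1}\}.$$

We have

$$V_h(s)-P_0V_{h+1}(s,a)=\tfrac14\Big[1+g_h(s)+(H-h)\big(g_h(s)-P_0g_{h+1}(s,a)\big)\Big],$$

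and $|P_0g_{h+1}-Pg_{h+1}|\le\epsilon$. By (1), the displayed quantity is at least $3/16$ for every action. It is at most $9/16$ for every action attaining the maximum in (1). Hence $r_h\in[0,1]$, the $V_h$ are the optimal values under $P_0$, and every such action is optimal.

On $Z_h=\{g_h=0\}$, every action attains the maximum in (1), and $P$ moves to $Z_{h+1}$ almost surely. Choose $s_0\in Z_1$. Under any $P_u$ and any policy, $\Pr(s_h\in Z_h)\ge(1-\epsilon)^H\ge3/4$.

Lemma 2 thus applies with $\eta=\epsilon\kappa$, so that $\eta T=\kappa N/4$. At each index in (11), $(q-p)V_{h+1}\ge H/16$. Therefore

$$R_B(N,H)\ge\frac{\kappa\sqrt N}{256}\cdot\frac H{48m^2}=c\sqrt{HT}. \qquad\blacksquare$$

## C PROOF OF THEOREM 3

We use Beurling's theorem (Beurling, 1989) in the form stated by Borichev et al. (2003, Section 6.1).

> Let $1\ge e_n\downarrow0$ with $\sum_nn^{-2}\log(1/e_n)=\infty$. Suppose $G\in C[-1,1]$ is, for every $n$, uniformly within $e_n$ of a polynomial of degree at most $n$. If $G$ vanishes on a set of positive measure, then $G=0$.

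**Lemma 3.** *Let $(e_n)$ be as above. Suppose a real $f\in C(\mathbb T^d)$ is, for every $n$, uniformly within $Ce_n$ of a trigonometric polynomial $f_n$ of degree at most $n$ in each variable. If $f$ vanishes on a set of positive measure, then $f=0$.*

*Proof.* First let $d=1$ and fix $y_0$. The even function $f(y_0+\theta)f(y_0-\theta)$ equals $G(\cos\theta)$ for a continuous $G$ that vanishes on a set of positive measure. The product $f_n(y_0+\theta)f_n(y_0-\theta)$ is a polynomial of degree at most $2n$ in $\cos\theta$, and it approximates $G$ within $O(e_n)$. Replacing $e_n$ by $e_{\lfloor n/2\rfloor}$ preserves divergence of the series. Beurling's theorem, applied to a small multiple of $G$, gives $f(y_0)^2=G(1)=0$.

For $d>1$, Fubini's theorem and the case $d=1$ show that $f(\cdot,y')=0$ for a set of $y'\in\mathbb T^{d-1}$ of positive measure. Apply induction to $f(y_1,\cdot)$ for each $y_1$. $\blacksquare$

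The next lemma is the classical construction of Ingham (1934).

**Lemma 4.** *Let $0<\epsilon<1$.*

*(a) If $\mathcal I(\mu)<\infty$, then $\mathcal H_2$ contains a density supported in $[-\epsilon,\epsilon]^d$.*

*(b) If $\mathcal I(\gamma)<\infty$, then $\mathcal F$ contains a function $\chi$ of the first state coordinate alone, with values in $[0,1]$. It equals $1$ within distance $\pi/2-\epsilon$ of $0$, and equals $0$ within distance $\pi/2-\epsilon$ of $\pi$.*

*Proof.* Let $\vartheta$ be a profile with $\mathcal I(\vartheta)<\infty$. Put $n_i=\lceil2\log(1/\vartheta(2^{i+1}\sqrt d))\rceil$. Monotonicity gives $\sum_in_i2^{-i}<\infty$, so we can choose $i_0$ with $e\sum_{i\ge i_0}n_i2^{-i}\le\epsilon$.

For each $i\ge i_0$, take $n_i$ uniform random variables on $[-e2^{-i},e2^{-i}]$, all independent. Their total lies in $[-\epsilon,\epsilon]$. Its characteristic function has modulus at most $e^{-n_i}$ at frequencies of size at least $2^i$.

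Let $\rho$ be the joint law of $d$ independent copies of this total. If $2^i\le|k|_\infty<2^{i+1}$ with $i\ge i_0$, then $|\hat\rho(k)|\le e^{-n_i}\le\vartheta(|k|)^2$. Hence $|\hat\rho(k)|\le C\vartheta(|k|)^2$ for all $k$.

With $\vartheta=\mu$, this shows that $\rho$ has a density in $\mathcal H_2$. With $\vartheta=\gamma$, take $\chi=\rho*\mathbf 1\{|y_1|\le\pi/2\}$. It has the required values, and $\|\chi\|_{\mathcal F}^2\le C^2\sum_k\gamma(|k|)<\infty$. $\blacksquare$

*Proof of Theorem 3(a).* Suppose $P\in\mathcal P_B$ is a trap. We show that both series converge.

Choose $x$ with $Pg_2(x)=0$. The continuous density $p=P(\cdot\mid x)$ vanishes on the nonempty open set $\{g_2>0\}$. Let $\rho$ be a bounded density with sufficiently small support near $0$. Then $p*\rho$ is a density that still vanishes on a nonempty open set. By Cauchy–Schwarz,

$$\sum_{|k|>n}|\hat p(k)\hat\rho(k)|\le B\,\|\rho\|_{L^2}\sqrt{\mu(n)} .$$

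If $\mathcal I(\mu)=\infty$, Lemma 3 gives $p*\rho=0$, a contradiction.

Next, $Z_2=\{g_2=0\}$ has positive measure because it carries the density $p$. By (1), the function $f=Pg_3\in\mathcal F$ vanishes on $Z_2\times\mathcal A$. Moreover,

$$\sum_{|k|>n}|\hat f(k)|\le\|f\|_{\mathcal F}\Big(\sum_{|k|>n}\gamma(|k|)^3\Big)^{1/2}\le\|f\|_{\mathcal F}\,\gamma(n).$$

If $\mathcal I(\gamma)=\infty$, Lemma 3 gives $f(\cdot,a)=0$ for every $a$. This contradicts $\max g_2=1$. $\blacksquare$

*Proof of Theorem 3(b).* Apply Lemma 4 with $\epsilon=1/2$ to obtain a density $q$ and a function $\chi$. Let $p$ be the translate of $q$ by $(\pi,0,\ldots,0)$, and put

$$P(y\mid s,a)=\chi(s)q(y)+(1-\chi(s))p(y). \tag{12}$$

By Fact 2, $P\in\mathcal P_B$ for all large $B$. Since $q\chi=1$ and $p\chi=0$, we have $P\chi=\chi$. Thus $P$ is a trap, with $g_h=\chi$ for every $h$. $\blacksquare$

## D PROOF OF THEOREM 4

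Let $\mathsf C_n$ denote the Chebyshev polynomial of degree $n$. It is bounded by $1$ in absolute value on $[-1,1]$, and for $u\ge1$,

$$\tfrac12\big(u+\sqrt{u^2-1}\big)^n\le\mathsf C_n(u)\le\big(u+\sqrt{u^2-1}\big)^n. \tag{13}$$

At $u=\sec(\pi/4)$, the base equals $1+\sqrt2$. We use Theorem 1.1 of Tikhonov & Yuditskii (2020).

> Let $0<v<1$. If a trigonometric polynomial of degree at most $n$ is bounded by $1$ in absolute value outside a set of normalized measure $v$, then it is bounded everywhere by $\mathsf C_{2n}(\sec(\pi v/2))$.

Put $n_B=\sqrt{2\log B}/\sigma$. In both parts below, we fix a small $\epsilon>0$ and let $B\to\infty$.

**Upper bound on $\tau(B)$.** Let $p,q$ be densities of $\mathcal H_2$-norm at most $B$, and put $\omega=\int\min\{p,q\}\,dy$. By symmetry, we may assume that $\{p\le q\}$ has measure at least $1/2$. Markov's inequality shows that $p\le\omega/\epsilon$ on a set of measure at least $1/2-\epsilon$.

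Take $n=\lceil(1+\epsilon)n_B\rceil$. The Fourier truncation $p_n$ has mean $1$, and

$$\|p-p_n\|_\infty\le B\Big(\sum_{|k|>n}\mu(|k|)\Big)^{1/2}\le CBe^{-\sigma^2n^2/2}\le CB^{-2\epsilon}.$$

The Remez inequality therefore gives

$$1\le\|p_n\|_\infty\le\mathsf C_{2n}\Big(\sec\Big(\frac\pi4+\frac{\pi\epsilon}2\Big)\Big)\Big(\frac\omega\epsilon+CB^{-2\epsilon}\Big).$$

The Chebyshev factor is $e^{O(\sqrt{\log B})}$, so its product with $B^{-2\epsilon}$ tends to zero. By (13), the infimum $\omega_*$ of $\omega$ over all such pairs satisfies $1/\omega_*\le\tau_B^{1+O(\epsilon)}$ for large $B$.

Under any $P\in\mathcal P_B$, any two next-state laws are thus at total variation distance at most $1-\omega_*$. The Bellman equation gives $\operatorname{sp}V_h^*\le1+(1-\omega_*)\operatorname{sp}V_{h+1}^*$. Hence $\tau(B)\le1/\omega_*\le\tau_B^{1+O(\epsilon)}$.

**Lower bounds.** Take $n=\lfloor(1-\epsilon)n_B\rfloor$ and define

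$$q(y)=\frac1L\,\mathsf C_n\Big(\frac{\cos(y/2)}{\cos(\pi/4-\epsilon)}\Big)^2,\qquad p(y)=q(y-\pi),$$

where $L$ makes $q$ a density. Since $\mathsf C_n^2$ is even, $q$ is a nonnegative trigonometric polynomial of degree $n$. Its Fourier coefficients have modulus at most $1$, so $q(0)\le2n+1$. For large $B$, (13) then gives

$$L\ge\frac{\mathsf C_n(\sec(\pi/4-\epsilon))^2}{2n+1}\ge\tau_B^{1-O(\epsilon)}\ge4.$$

The same bound on the coefficients gives

$$\|p\|^2_{\mathcal H_2}=\|q\|_{\mathcal H_2}^2\le\frac{(2n+1)e^{\sigma^2n^2}}{\mu(0)}=o(B^2).$$

Take $\chi$ from Lemma 4(b) with parameter $2\epsilon$. It does not depend on $B$. Since $q(y)\le1/L$ when $\pi/2-2\epsilon\le|y|\le\pi$, we have $q\chi\ge1-1/L$ and $p\chi\le1/L$. The transition density $P$ defined by (12) therefore satisfies $|P\chi-\chi|\le1/L$.

Put $\ell'=\min\{H,L\}$, $\eta=1/\ell'$ and $P_u=(1-\eta)P+\eta\Pi_u$. By Fact 2 and (9), these densities have cores of norm $o(B)$, uniformly in $H$ and $|u|\le1$. They belong to $\mathcal P_B$ for large $B$, and $|P_0\chi-\chi|\le2/\ell'$.

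Set $\alpha_h=\min\{H+1-h,\ell'\}$ and $V_h=\frac16\big(\alpha_h\chi+2(H+1-h)\big)$. The rewards

$$r_h=V_h-P_0V_{h+1}=\tfrac16\big[2+(\alpha_h-\alpha_{h+1})\chi+\alpha_{h+1}(\chi-P_0\chi)\big]$$

lie in $[0,5/6]$. Under $P_0$, the optimal values are the $V_h$ and every action is optimal. Taking $H\ge L$ shows that $\tau(B)\ge L/6$.

For general $H\ge2$, at least $H/3$ indices $h$ satisfy $\alpha_{h+1}\ge\ell'/2$. At these indices, $(q-p)V_{h+1}\ge\ell'/24$. Since $\eta T\ge1$, Lemma 2 with $Z_h=\mathcal S$ gives

$$R_B(N,H)\ge\frac1{64}\sqrt{\frac T{\ell'}}\cdot\frac{\ell'}{72}=\frac{\sqrt{\min\{H,L\}\,T}}{4608}.$$

Letting $\epsilon\to0$ in the upper and lower bounds completes the proof. $\blacksquare$
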